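\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\row}[1]{\|#1\|_{2\to\infty}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Two Moments Suffice for Selecting the Number of Communities in Weighted Degree-Corrected Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
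\maketitle

\begin{abstract}
We study the estimation of the number $K$ of communities in the weighted degree-corrected stochastic block model, which specifies only the mean matrix $M$ and the variance profile $V$ of a network. Liu and Li proved that a sequential spectral test is consistent when $K$ is fixed, the variance function is known, the weights are subexponential, and the signal-to-noise ratio $|\lambda_K(M)|/\|V\|^{1/2}$ is at least of order $\log^3 n$. We show that any constant ratio above $1$ suffices, and that no constant below $1$ does. No moment beyond the second is required, and the variance function need not be known or even exist. The results cover average degrees from a constant up to order $n$, and allow $K$ to be as large as $n^{1-o(1)}$. The estimator rounds a linear combination of weighted cycle counts. It runs in polynomial time for fixed or slowly growing $K$, and in quasi-polynomial time in general.
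\end{abstract}

\section{INTRODUCTION}

Most community detection methods take the number of communities as an input. For weighted networks this number is hard to choose, because a credible likelihood for the weights is seldom available. \citet{LL} therefore introduced the weighted degree-corrected stochastic block model (DCSBM), which describes the adjacency matrix $A$ only through its mean $M$, of rank $K$, and its variance profile $V$. Their procedure, stepwise variance profile scaling (SVPS), normalizes $A$ by an estimate of $V$ and compares the eigenvalues with a threshold slightly above $2$.

The model involves two moments, but the consistency theorems for SVPS (Theorems 4.1 and 4.2 there) use much more. They assume a Bernstein condition on all moments, a known variance function, a fixed $K$, balanced communities and degrees, and an average degree of order at least $\log^6n$. If we write
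\[
\sigma=\|V\|^{1/2}
\]
for the noise level, their assumptions also force $|\lambda_K(M)|/\sigma\gtrsim\log^3n$. Some tail condition is natural for a method based on the eigenvalues of $A$, since a single large weight already creates a large eigenvalue.

This paper shows that the first two moments are enough, and finds the exact signal strength that is needed. For every fixed $\delta>0$, the number of communities can be estimated consistently when
\begin{equation}\label{eq:threshold}
|\lambda_K(M)|\ge(1+\delta)\,\sigma ,
\end{equation}
whatever the distribution of the weights and at every level of sparsity. With $1-\delta$ in place of $1+\delta$, no estimator is consistent, even for Poisson weights. For unweighted sparse networks, \eqref{eq:threshold} is the Kesten--Stigum condition. Thus heavy tails and an unknown variance function do not move the minimax threshold.

The idea is as follows. Let $\mathsf C_\ell(A)$ be the part of $\tr A^\ell$ that comes from closed walks with no repeated node. It is linear in each weight, so its mean and variance depend only on $M$ and $V$. Heuristically, it equals $\sum_k\lambda_k(M)^\ell$ plus a noise of size about $\sigma^\ell$, and these noises are uncorrelated across $\ell$. Take a polynomial $f(w)=\sum_\ell f_\ell w^\ell$ that is very small on the \emph{complex} unit disc and very close to $1$ near the real points $\lambda_k(M)/\sigma$. Then $\sum_\ell f_\ell\,\mathsf C_\ell(A/\sigma)$ should have mean close to $K$ and, by Parseval's identity, a very small variance.

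The difficulty is that the terms of this sum are huge and cancel, so that estimates made one $\ell$ at a time lose too much when $K$ is large. We instead write the whole sum as an average of $\tr f(AZ/\sigma)$ over a random complex diagonal matrix $Z$. Its mean, and the coefficients of its expansion in the noise, then become averages of contour integrals along which $f$ is almost constant. This gives an exponentially small mean squared error for every variance profile (Theorem~\ref{thm:core}). Two preliminary steps shrink the very large eigenvalues of $M$ and estimate the noise level.

\subsection{Related Work}

For unweighted networks, \citet{Jin} estimate a fixed $K$ under degree heterogeneity when the signal-to-noise ratio diverges. The eigengap test of \citet{Wu} lets $K$ grow, provided that $K^2\ll n^{1/3}\max_{i,j}M_{ij}$. In stochastic block models of bounded degree, the Bethe Hessian counts the eigenvalues above the Kesten--Stigum threshold \citep{SZ,DM}.

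The closest result for weighted networks is due to \citet{SM}. Their main theorem treats weights bounded by $L$, rank $n^{o(1)}$ and degree $d$ with $\log^2d=o(\log n)$. It shows that the non-backtracking matrix reveals the eigenvalues of $M$ above, essentially, $\max(\sigma,L)$. For the purpose of estimating $K$, we remove the bound on the weights and the term $L$, and allow dense networks and nearly linear rank. The scaling in SVPS comes from \citet{LZK}. Recently \citet{BRINE} showed how to estimate such scalings without a variance function, and \citet{Bao} estimated a fixed number of spikes under heteroskedastic noise. Both papers impose moment bounds on the noise.

Several ingredients of our method have precedents. Cycle counts were used for block models by \citet{MNS} and \citet{BM}. \citet{DHS} observed that self-avoiding walks need only two moments, and used them to recover a rank-one spike down to the Gaussian threshold. Estimating a spectrum from unbiased estimates of traces is the approach of \citet{KV} and \citet{KO}, and the latter also use polynomial approximation to estimate spectral sums such as the rank. Random weights that cancel repeated nodes are in the spirit of \citet{AYZ} and \citet{Koutis}. Our pilot estimate is a Nystr\"om extension \citep{WS}, analyzed by a Neumann series as in \citet{EBW}. The lower bound is the usual second moment argument \citep{MNS,GLM}, and is included to certify the constant. The contribution of this paper is the upper bound.

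\subsection{Organization of the Paper}

Section~\ref{sec:model} describes the model and Section~\ref{sec:method} defines the estimator. Section~\ref{sec:main} states the assumptions, the consistency theorems and the lower bound. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{WEIGHTED DEGREE-CORRECTED STOCHASTIC BLOCK MODELS}\label{sec:model}

Let $A$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and have finite variances $V_{ij}$. Node $i$ belongs to community $\phi(i)\in[K]$ and has a degree parameter $\theta_i>0$. Every community is nonempty. As in \citet{KN} and \citet{LL},
\[
M_{ij}=\E A_{ij}=\theta_i\theta_jB_{\phi(i)\phi(j)},
\]
where $B$ is a symmetric nonsingular $K\times K$ matrix. All parameters may depend on $n$, and $\sigma>0$. We do not assume that $V_{ij}$ is a function of $M_{ij}$.

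Let $U\in\mathbb R^{n\times K}$ have orthonormal columns that span the range of $M$, and put
\[
\mu^2=\row{U}^2=\max_i\frac{\theta_i^2}{\sum_{j:\phi(j)=\phi(i)}\theta_j^2}.
\]
The proofs use the block structure only through $\rank M=K$ and $\mu$, so they apply equally to mixed memberships.

Here and below, $\row{\cdot}$ is the largest Euclidean norm of a row, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues $\lambda_k(\cdot)$ are ordered by decreasing modulus. Clipping, $[x]_a=\max(-a,\min(x,a))$, is applied to matrices entry by entry. All other functions of matrices act on eigenvalues, including $|x|$ and $\soft_\tau(x)=x-[x]_\tau$.

\section{METHODOLOGY}\label{sec:method}

The procedure takes a fixed tolerance $\eps\in(0,1/20]$, an integer $m\ge1$, a slack factor $\kappa\ge1$, and a rough scale $s$, which is an integer power of two. The scale only has to be correct up to the factor $\kappa$. Corollary~\ref{cor:LL} obtains it from the average degree. Set
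\begin{gather*}
a=s(\log n)^{-1/4},\qquad \eta=\kappa s(\log n)^{1/4},\qquad \tau=\kappa^4s(\log n)^{1/2},\qquad b=\kappa^2s,\\
t_0=s/\kappa,\qquad \Lambda=2\tau/t_0=2\kappa^5(\log n)^{1/2},\qquad p=2\lceil(\log\log n)^2\rceil .
\end{gather*}

\subsection{The Filtered Cycle Statistic}\label{sec:filter}

Define
\[
h(w)=\frac12\Big(1-\frac{\sin\eps w}{\eps w}\Big),\qquad
\alpha_1=\max_{w\in\mathbb C,\ |w|\le1+2\eps}|h(w)|,\qquad
\alpha_2=\inf_{x\in\mathbb R,\ |x|\ge1+3\eps}h(x).
\]
Lemma~\ref{lem:filter} shows that $\alpha_1<\alpha_2$. Let $j_1$ be the least integer with $(\alpha_2/\alpha_1)^{j_1}\ge200$, and let $j_2=\lceil4\alpha_2^{-j_1}\rceil$. Let $g$ be the Taylor polynomial at $0$, of degree $\lceil j_1j_2\Lambda\rceil$, of $g_\infty=1-(1-h^{j_1})^{j_2}$. The \emph{filter} is the composition of $g$ with the standard majority polynomial:
\begin{equation}\label{eq:f}
f(w)=\sum_{k=m+1}^{2m+1}\binom{2m+1}{k}g(w)^k(1-g(w))^{2m+1-k}=\sum_{\ell=4}^Df_\ell w^\ell .
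\end{equation}
For a symmetric matrix $Y$, let
\[
\mathsf C_\ell(Y)=\sum_{i_1,\dots,i_\ell\text{ distinct}}Y_{i_1i_2}Y_{i_2i_3}\cdots Y_{i_\ell i_1},
\qquad T_f(Y)=\sum_{\ell=4}^Df_\ell\,\mathsf C_\ell(Y).
\]

The following representation serves both the analysis and the computation. Let $Z$ be diagonal with i.i.d.\ entries $z_i$. With probability $1-\eps$ we take $z_i=0$. Otherwise $z_i=(2/\eps)e^{\mathrm i\omega}$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[0,2\pi]$. Then $\E z_i=1$ and $\E z_i^k=0$ for all $k\ge2$. Averaging over $Z$ therefore removes every walk that repeats a node, and
\begin{equation}\label{eq:rep}
T_f(Y)=\E_Z\tr f(YZ)
\end{equation}
whatever the diagonal of $Y$.

\subsection{Shrinking the Large Eigenvalues}

Put each node independently into a pilot set $\cI_1$ with probability $\eps$, and let $\cI_2$ be the remaining nodes. Subscripts $1$ and $2$ denote the corresponding blocks of a matrix. Let $\widetilde A=[A]_a$. Obtain $R$ from $\widetilde A_{11}$ by inverting the eigenvalues of modulus greater than $2\eta$ and setting the others to zero. Define
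\[
\widehat M=\widetilde A_{21}R\widetilde A_{21}^\top,\qquad N=\soft_\tau(\widehat M),\qquad Y=[A_{22}-N]_b ,
\]
and set the diagonal of $Y$ to zero. Subtracting $N$ brings the large eigenvalues of $M_{22}$ down to about $\tau$ without changing their number. Given the split, $N$ is independent of $A_{22}$.

\subsection{The Noise Level and the Estimator}

We estimate the noise level from paths of squared weights:
\[
S=\frac1n\sum_{i_0,\dots,i_p\text{ distinct}}Y_{i_0i_1}^2\cdots Y_{i_{p-1}i_p}^2 .
\]
Let $\hat t$ be the smallest point of the grid $\{t_0(1+\eps)^j:j=0,1,\dots\}$ that is at least $(1+\eps)S^{1/(2p)}$. The estimator $\widehat K$ is the integer nearest to $T_f(Y/\hat t)$.

When the number $\sigma$ is known, neither $S$ nor the clipping at $b$ is needed. In that case we let $\widehat K_\sigma$ be the integer nearest to $T_f((A_{22}-N)/\sigma)$.

\section{MAIN RESULTS}\label{sec:main}

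\subsection{Assumptions}

Fix a constant $c_1\ge3$. The tuning parameters are deterministic and satisfy
\begin{equation}\label{eq:tuning}
\kappa\to\infty,\qquad \frac{m}{\log(K\log n)}\to\infty,\qquad \max(\kappa,m)\le(\log n)^{c_1}.
\end{equation}
The choice $\kappa=\log\log n$, $m=\lceil\log^2n\rceil$ satisfies \eqref{eq:tuning} for every $K$.

\begin{assumption}\label{ass:main}
The following conditions hold.
\begin{itemize}
\item {[Signal]} $|\lambda_K(M)|\ge(1+10\eps)\sigma$.
\item {[No dominant node]} $\mu^2\le\exp(-\sqrt{\log n})$.
\item {[Rough scale]} $\max_i\sum_j\E A_{ij}^2\le s^2\le\kappa^2\sigma^2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Used only when $\sigma$ is unknown]\label{ass:flat}
$\max_{i,j}V_{ij}\le s^2/n$.
\end{assumption}

The scale $s$ may be computed from $A$. The inequalities that involve it are then required to hold with probability tending to one. There is no tail condition and no lower bound on $\min_i\theta_i$. Communities may have as few as $n^{o(1)}$ nodes, and the entries of $B$ may be zero or negative.

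\subsection{Consistency}

\begin{theorem}[Known Noise Level]\label{thm:known}
Suppose that \eqref{eq:tuning} and Assumption~\ref{ass:main} hold, with $m=\lceil\log^2n\rceil$. Then $\P(\widehat K_\sigma=K)\to1$.
\end{theorem}

\begin{theorem}[Unknown Variance Profile]\label{thm:unknown}
Suppose that \eqref{eq:tuning} and Assumptions~\ref{ass:main} and~\ref{ass:flat} hold. Then $\P(\widehat K=K)\to1$.

If moreover $\log K\le(\log n)^{1/3}$, $\kappa=\log\log n$ and $m=\lceil(\log n)^{2/5}\rceil$, then a Monte Carlo version of $\widehat K$ is consistent and uses $n^{6+o(1)}$ arithmetic operations.
\end{theorem}

In general $D$ is polylogarithmic in $n$, so listing all cycles and paths computes either estimator in quasi-polynomial time. In the setting of \citet{LL}, the rough scale can be read from the data.

\begin{corollary}\label{cor:LL}
Let $d=\one^\top M\one/n$ and $\hat d=\one^\top A\one/n$. Suppose that for some unknown constant $c_0>0$ and all $i,j$,
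\begin{equation}\label{eq:LL}
c_0M_{ij}\le V_{ij}\le M_{ij}/c_0,\qquad M_{ij}\le\min(1,d/n)/c_0,\qquad \mu^2\le\exp(-\sqrt{\log n}).
\end{equation}
Assume \eqref{eq:tuning}, and let $s$ be the smallest power of two with $s^2\ge\kappa\hat d$ (or $s=1$ if $\hat d\le0$). If $|\lambda_K(M)|\ge(1+10\eps)\sigma$, then the conclusions of Theorem~\ref{thm:unknown} hold.
\end{corollary}

Under Assumption~1 of \citet{LL}, all $M_{ij}$ and $V_{ij}$ are of order $\theta_{\min}^2=O(1)$, $\mu^2=O(1/n)$, and $|\lambda_K(M)|/\sigma\gtrsim\theta_{\min}\sqrt n\ge\log^3n$. Corollary~\ref{cor:LL} therefore covers, in polynomial time, every model covered by their theorems. It drops the Bernstein condition, the variance function and the sparseness condition, and lowers the required signal-to-noise ratio from order $\log^3n$ to $1+10\eps$.

Under \eqref{eq:LL}, a large $K$ requires a large degree, because $K\sigma^2\le\|M\|_F^2$ forces $K=O(d)$. Theorem~\ref{thm:known} has no such restriction. For example, take equal communities and
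\[
M_{ij}=V_{ij}=\frac{d_1K\,\one\{\phi(i)=\phi(j)\}+d_2}{n}
\]
with constants $d_1,d_2>0$. If $d_1^2>d_1+d_2$ and $\eps$ is small enough, the theorem applies for all $K\le n\exp(-\sqrt{\log n})$.

Both theorems rest on a finite-sample bound. In it, $\Lambda$ is a free parameter.

\begin{theorem}[Finite-Sample Bound]\label{thm:core}
There is a constant $C_\star$, depending only on $\eps$, with the following property. Let $\Lambda\ge C_\star$ and $m\ge1$, and let $f$ be the filter \eqref{eq:f}. Let $Y$ be a real symmetric $n\times n$ matrix with independent entries above the diagonal. Let $W$ be the matrix of their variances, with zero diagonal. Let $\Delta$ be a real symmetric matrix that equals $\E Y$ off the diagonal. Suppose that
\begin{enumerate}
\item[(i)] $\|W\|\le1$;
\item[(ii)] $K$ eigenvalues of $\Delta$ have modulus in $[1+3\eps,\Lambda]$, and the others have modulus at most $1$;
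\item[(iii)] $\beta=\max_i|\Delta|_{ii}$ satisfies $C_\star\beta\Lambda(m\Lambda\log\Lambda+\log n)\le1$.
\end{enumerate}
Then
\[
\E\big(T_f(Y)-K\big)^2\le C_\star\,m\Lambda^4\big(1+\|\Delta\|_F^4+\|W\|_F^2\big)e^{-2m}.
\]
\end{theorem}

Recall that $|\Delta|=(\Delta^2)^{1/2}$, so $\beta\le\row{\Delta}$.

\subsection{Optimality}

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\delta\in(0,1)$. Let $\theta\in(0,\infty)^n$ satisfy $\|\theta\|_2\ge1$ and $\theta_{\max}/\|\theta\|_2\to0$, and put $r=(1-\delta)/\|\theta\|_2$. Under $\P_0$, let the weights be Poisson with means $\theta_i\theta_j$. Under $\P_1$, draw independent uniform signs $x_i$, and let the weights be Poisson with means $\theta_i\theta_j(1+rx_ix_j)$.

Under $\P_0$ we have $K=1$ and $|\lambda_K(M)|/\sigma\ge1$. Under $\P_1$ we have $K=2$ with probability tending to one, and $|\lambda_K(M)|/\sigma\to1-\delta$ in probability. Every estimator $\widetilde K$, even one that knows $\theta$ and $r$, satisfies
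\[
\max\big\{\P_0(\widetilde K\ne1),\ \P_1(\widetilde K\ne2)\big\}\ge\sqrt\delta/7 .
\]
\end{theorem}

If $\theta_{\max}$ is bounded and within a constant factor of the average $\theta_i$, these models satisfy \eqref{eq:LL} for some $c_0$ with probability tending to one. Their average degree can have any order between $1$ and $n$. Since $\eps$ is arbitrary, the constant $1$ in \eqref{eq:threshold} is the exact minimax threshold over the class \eqref{eq:LL}, for all small $c_0$ and at each of these sparsity levels.

\section{DISCUSSION}\label{sec:disc}

In the weighted DCSBM, the number of communities can be estimated once $|\lambda_K(M)|^2$ exceeds $\|V\|$ by a constant factor, with no assumption on the tails of the weights. This addresses three questions raised by \citet{LL}: whether the logarithmic factors can be reduced, whether balance can be relaxed, and whether the variance function is needed. The answers come from a new estimator, and we make no claim about SVPS itself beyond its original assumptions.

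Three limitations remain. First, the constants in the filter are large. The estimator establishes what is possible and is not proposed for networks of moderate size, and we report no experiments. Second, polynomial running time is proved only for $\log K\le(\log n)^{1/3}$. Third, optimality is in the minimax sense. In particular submodels, for instance with a known non-Poisson likelihood or with very many communities, a weaker signal may suffice.

\appendix

\section*{ORGANIZATION OF THE SUPPLEMENTARY MATERIAL}

Appendix~\ref{app:lemmas} collects the auxiliary results. Appendix~\ref{app:main} derives the consistency results from Theorem~\ref{thm:core} and proves the lower bound. Appendix~\ref{app:core} proves Theorem~\ref{thm:core}. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\eps$ and may differ between occurrences.

\section{SUPPORTING LEMMAS}\label{app:lemmas}

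We quote two concentration inequalities.

\begin{lemma}[Theorem 1.3 of \citet{Tropp}]\label{lem:hoeffding}
Let $X_k$ be independent centered symmetric matrices of dimension at most $n$. Suppose that $X_k^2\preceq\Sigma_k$ almost surely, where the $\Sigma_k$ are deterministic. Then for $x>0$,
\[
\P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{8\|\sum_k\Sigma_k\|}\Big).
\]
\end{lemma}

\begin{lemma}[Remark 4.12 of \citet{LvHY}]\label{lem:norm}
Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose that $|X_{ij}|\le u$ and $\max_i\sum_j\E X_{ij}^2\le v^2$. Then $\P(\|X\|\ge4v+x)\le n\exp(-cx^2/u^2)$ for $x\ge0$, where $c>0$ is universal.
\end{lemma}

The next lemma bounds moments of sums over walks.

\begin{lemma}\label{lem:tree}
Let $X$ be symmetric with independent bounded entries on and above the diagonal. Suppose that $|\E X_{ij}^k|\le q_{ij}$ for all $k\ge1$, where $(q_{ij})$ is symmetric with row sums at most $1$. Let $\mathsf T$ be a rooted tree with $v$ vertices. Then for each $i$,
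\[
\sum_{\psi}\Big|\E\prod_{\{x,y\}\in\mathsf T}X_{\psi(x)\psi(y)}\Big|\le v^v,
\]
where $\psi$ ranges over all maps from the vertices of $\mathsf T$ to $[n]$ that send the root to $i$.
\end{lemma}

\begin{proof}
Group the maps by the partition of the vertices that they induce. There are at most $v^v$ partitions. For a fixed partition, $\psi$ is an injective map on a connected quotient graph. The expectation factors over the distinct edges and loops of this graph, and each factor has modulus at most the corresponding $q_{jk}\le1$. Keep only the factors of a spanning tree and sum out its leaves one at a time. The result is at most $1$.
\end{proof}

Subtracting a soft-thresholded estimate barely moves the small eigenvalues of a matrix. Write $n_x(X)$ for the number of eigenvalues of $X$ that are greater than $x$.

\begin{lemma}\label{lem:soft}
Let $X$ and $\widehat X$ be symmetric with $\rank X=K$ and $\|X-\widehat X\|\le\zeta\le\tau/4$. Put $X'=X-\soft_\tau(\widehat X)$ and $\xi=4\zeta^2/\tau$. Then
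\[
\|X'\|\le\tau+\zeta,\qquad |\lambda_{K+1}(X')|\le\xi,\qquad |\lambda_K(X')|\ge\min\{|\lambda_K(X)|,\tau/4\}-\xi .
\]
\end{lemma}

\begin{proof}
The first bound holds because $\|\widehat X-\soft_\tau(\widehat X)\|\le\tau$.

Split the space into the span of the eigenvectors of $\widehat X$ with eigenvalue of modulus greater than $\tau$ (index $\mathsf a$) and its orthogonal complement (index $\mathsf b$). The matrices $X$ and $X'$ differ only in the $\mathsf{aa}$ block, and $\|X_{\mathsf{ab}}\|\le\zeta$. The blocks $X_{\mathsf{aa}}$ and $X'_{\mathsf{aa}}$ are within $\zeta$ of $\widehat X_{\mathsf{aa}}$ and $\tau\operatorname{sign}(\widehat X_{\mathsf{aa}})$, respectively.

Let $H\in\{X,X'\}$ and $0\le y\le\tau/4$. Then $H_{\mathsf{aa}}-y$ has exactly $r=n_\tau(\widehat X)$ positive eigenvalues, and its inverse has norm at most $2/\tau$. By the additivity of inertia under Schur complements,
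\[
n_y(H)=r+n_y\big(X_{\mathsf{bb}}-X_{\mathsf{ba}}(H_{\mathsf{aa}}-y)^{-1}X_{\mathsf{ab}}\big),
\]
and the subtracted matrix has norm at most $\xi/2$. Hence, for $H,H'\in\{X,X'\}$ and $0\le x\le\tau/4-\xi$,
\[
n_{x+\xi}(H)\le r+n_{x+\xi/2}(X_{\mathsf{bb}})\le n_x(H').
\]
The same comparison holds for $-X$ and $-X'$. Taking $(H,H')=(X',X)$ and $x=0$ gives the second bound. Taking $(H,H')=(X,X')$ and any $x\ge0$ with $x+\xi<\min\{|\lambda_K(X)|,\tau/4\}$ gives the third.
\end{proof}

\begin{lemma}\label{lem:filter}
We have $\alpha_1<\alpha_2$. There is $\rho\in(0,\eps/2]$, depending only on $\eps$, such that the following hold for all $\Lambda\ge C$ and $m\ge1$.
\begin{enumerate}
\item[(a)] $|f(w)|\le e^{-m}$ for $|w|\le1+2\eps$.
\item[(b)] $|f(w)-1|\le e^{-m}$ for $w$ within distance $2\rho$ of $\mathcal J=\{x\in\mathbb R:1+3\eps\le|x|\le\Lambda\}$.
\item[(c)] $f$ vanishes to order at least $4$ at $0$, $D\le Cm\Lambda$, and $\sum_\ell|f_\ell|\le e^{Cm}$.
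\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_1=\eps(1+2\eps)$ and $x_2=\eps(1+3\eps)$. The power series of $h$ gives $12\alpha_1\le x_1^2(1+x_1^2/10)$. The function $(\sin x)/x$ decreases on $[0,\pi]$ and is at most $1/\pi$ afterwards. So $\alpha_2=h(1+3\eps)$, and $12\alpha_2\ge x_2^2(1-x_2^2/20)$. Since $x_2^2/x_1^2\ge1+\eps$ and $x_2^2\le2\eps^2$, we get $\alpha_1<\alpha_2$.

On the real line $0\le h\le1$, so $j_2\le5\alpha_2^{-j_1}$. For $|w|\le1+2\eps$ it follows that
\[
|g_\infty(w)|\le\exp(j_2\alpha_1^{j_1})-1\le e^{1/40}-1<0.03 .
\]
For real $x$ with $|x|\ge1+3\eps$ we have $|1-g_\infty(x)|\le e^{-4}<0.02$. Moreover $|h(w)|\le e^{\eps|\operatorname{Im}w|}$, and so $|g_\infty(w)|\le2^{j_2+1}e^{\eps j_1j_2|\operatorname{Im}w|}$. Thus $g_\infty$ is Lipschitz in a strip around the real line. We can therefore choose $\rho$ so that $|1-g_\infty|\le0.03$ within distance $2\rho$ of all such $x$.

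Cauchy's estimate on the circle of radius $4\Lambda$ gives, for $|w|\le2\Lambda$,
\[
|g(w)-g_\infty(w)|\le2^{j_2+1}e^{4\eps j_1j_2\Lambda}\,2^{-j_1j_2\Lambda}.
\]
This is at most $0.02$ for $\Lambda\ge C$. Hence $|g|\le1/20$ on the set in (a), and $|1-g|\le1/20$ on the set in (b). Where $|g|\le1/20$, formula \eqref{eq:f} gives $|f|\le4^m|g|^{m+1}(1+|g|)^m\le e^{-m}$. Replacing $g$ by $1-g$ replaces $f$ by $1-f$. This proves (a) and (b).

For (c), note that $g(w)=O(w^2)$ at $0$. The sum of the absolute values of the coefficients is submultiplicative, and for $g$ it is at most the corresponding finite sum for the entire function $g_\infty$.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}\label{app:main}

Call a quantity \emph{negligible} if it is $O((\log n)^{-k})$ for every fixed $k$. By our assumptions, $\mu$ and $2^{-p}$ are negligible, while $\kappa$, $m$, $\Lambda$, $\eta/s$ and $\tau/s$ are at most polylogarithmic. We take $n$ large throughout, and use repeatedly that
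\begin{equation}\label{eq:clip}
|x-[x]_u|\le x^2/(4u)\qquad\text{for }u>0.
\end{equation}

Any $s$ that satisfies Assumption~\ref{ass:main} obeys $t_0\le\sigma\le s\le\kappa\sigma$, because $\|V\|$ is at most the largest row sum of $V$. There are only $O(\log\log n)$ such powers of two. By a union bound, it suffices to treat a deterministic $s$ and to show that the error probability is $O(1/\log n)$, uniformly in $s$.

\subsection{The Shrinkage Step}

\begin{lemma}\label{lem:pilot}
Let $\Delta_0=M_{22}-N$. Under \eqref{eq:tuning} and Assumption~\ref{ass:main}, with probability $1-O(1/n)$,
\begin{gather*}
\rank\Delta_0\le2K,\qquad \|\Delta_0\|\le\tfrac54\tau,\qquad \row{\Delta_0}/s\text{ is negligible},\\
|\lambda_{K+1}(\Delta_0)|\le Ct_0/\kappa,\qquad |\lambda_K(\Delta_0)|\ge\big((1+3\eps)^2+\eps\big)\sigma .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: the split.} The rows $u_i^\top$ of $U$ satisfy $\sum_i(u_iu_i^\top)^2\preceq\mu^2I$. By Lemma~\ref{lem:hoeffding}, with probability $1-O(1/n)$,
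\[
\|U_1^\top U_1-\eps I\|\le\eps/2 .
\]
Fix such a split. Then $U_2^\top U_2\succeq(1-3\eps/2)I$. Hence $M_{22}$ has rank $K$, and
\begin{equation}\label{eq:M22}
|\lambda_K(M_{22})|\ge(1-3\eps/2)(1+10\eps)\sigma\ge\big((1+3\eps)^2+1.3\,\eps\big)\sigma .
\end{equation}
The matrix $L=U_2(U_1^\top U_1)^{-1}U_1^\top$ satisfies $M_{21}=LM_{11}$ and $M_{22}=LM_{11}L^\top$. Also $\|L\|\le C$ and $\row L\le C\mu$.

\emph{Step 2: the error of $\widehat M$ in operator norm.} Let $E=\widetilde A-M$. By \eqref{eq:clip}, $|\E E_{ij}|\le\E A_{ij}^2/(4a)$, so $\|\E E\|\le s^2/(4a)$. Apply Lemma~\ref{lem:norm} to $E-\E E$ with $u=2a$ and $v=s$. With probability $1-O(1/n)$ we get
\[
\|E\|\le Cs(\log n)^{1/4}\le\eta .
\]
Let $P=\widetilde A_{11}R$, which is an orthogonal projection with $PR=R$. We have $\|R\|\le1/(2\eta)$, and $\rank P\le K$ by Weyl's inequality. Hence $\rank N\le\rank\widehat M\le K$ and $\rank\Delta_0\le2K$.

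Put $F=E_{21}-LE_{11}$. Then $\widetilde A_{21}=L\widetilde A_{11}+F$ and $\|F\|\le C\eta$, and
\[
M_{22}-\widehat M=L(M_{11}-\widetilde A_{11}P)L^\top-LPF^\top-FPL^\top-FRF^\top .
\]
Since $\|M_{11}-\widetilde A_{11}P\|\le3\eta$, this gives
\begin{equation}\label{eq:Mhat}
\|M_{22}-\widehat M\|\le C\eta,\qquad \row{M_{22}-\widehat M}\le C\mu\eta+C\row{E_{21}P}.
\end{equation}

\emph{Step 3: the error of $\widehat M$ in each row.} Iterating $P=M_{11}R+E_{11}PR$ yields
\[
P=\sum_{j=0}^{p-1}E_{11}^jM_{11}R^{j+1}+E_{11}^pR^p .
\]
The matrix $M_{11}R=P-E_{11}R$ has norm at most $3/2$, and its columns lie in the range of $U_1$. So it equals $U_1$ times a matrix of norm at most $C$, and
\begin{equation}\label{eq:neumann}
\row{E_{21}P}\le C\sum_{j=0}^{p-1}(2\eta)^{-j}\row{E_{21}E_{11}^jU_1}+2^{-p}\eta .
\end{equation}

We have $|E_{ij}|\le2s\le\eta$ and $\E E_{ij}^2\le4\E A_{ij}^2$. Together with the bound on $\E E_{ij}$, this shows that $X=E/\eta$ satisfies the hypothesis of Lemma~\ref{lem:tree} with $q_{ij}=\E A_{ij}^2/s^2$. Let $k=\lceil\log n\rceil$ and $j<p$. Expand the $2k$-th power of the norm of row $i$ of $E_{21}E_{11}^jU_1$. We obtain a sum over $2k$ walks of length $j+1$ that start at $i$. Each term carries $k$ inner products of rows of $U$, each of modulus at most $\mu^2$. Lemma~\ref{lem:tree}, with $v=2k(j+1)+1\le\log^2n$, gives
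\[
\E\|e_i^\top E_{21}E_{11}^jU_1\|_2^{2k}\le(\mu\eta^{j+1})^{2k}v^v\le(\mu\eta^{j+1}v^{j+2})^{2k}.
\]
By Markov's inequality, this row norm exceeds $e^2\mu\eta^{j+1}v^{j+2}$ with probability at most $n^{-4}$. Take a union bound over $i$ and $j$. Since $v^{j+2}\le\exp(C(\log\log n)^3)$ and $\mu\le\exp(-\frac12\sqrt{\log n})$, it follows from \eqref{eq:Mhat} and \eqref{eq:neumann} that $\row{M_{22}-\widehat M}/s$ is negligible.

\emph{Step 4: soft thresholding.} Apply Lemma~\ref{lem:soft} to $M_{22}$ and $\widehat M$ with $\zeta=C\eta$. Here $\xi\le Cs/\kappa^2=Ct_0/\kappa=o(\sigma)$ and $\tau/\sigma\to\infty$. With \eqref{eq:M22}, this gives the three spectral bounds.

Finally, let $\chi=\min(1,\tau/|\cdot|)$ evaluated at $\widehat M$. Then $0\preceq\chi\preceq I$ and $\widehat M-N=\widehat M\chi$, so
\[
\Delta_0=(M_{22}-\widehat M)(I-\chi)+M_{22}\chi .
\]
The rows of the first term are controlled by Step 3. The second term has norm at most $\tau+C\eta$ and its columns lie in the range of $U_2$, so its rows have norm at most $C\mu\tau$.
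\end{proof}

The matrix $\Delta_0$ depends only on the split and on the weights with an endpoint in $\cI_1$. In the next two subsections we condition on these variables and assume the conclusions of Lemma~\ref{lem:pilot}. The entries of $A_{22}$ keep their original joint law.

\subsection{Proof of Theorem~\ref{thm:known}}

Apply Theorem~\ref{thm:core} to $(A_{22}-N)/\sigma$ with $\Delta=\Delta_0/\sigma$. Condition (i) holds because $0\le W\le V_{22}/\sigma^2$ entrywise. Condition (ii) follows from Lemma~\ref{lem:pilot} and $t_0\le\sigma$. Condition (iii) holds because $\beta\le\row{\Delta_0}/\sigma$ is negligible. Since $\|\Delta\|_F^2\le n\Lambda^2$ and $\|W\|_F^2\le n$, the mean squared error is at most $n^{2+o(1)}e^{-2\log^2n}$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

For $i,j\in\cI_2$, let $W_{ij}=\Var Y_{ij}$ and $\overline V_{ij}=\E(A_{ij}-N_{ij})^2=V_{ij}+(\Delta_0)_{ij}^2$. Clipping is a contraction, so
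\[
W_{ij}\le V_{ij}\le s^2/n,\qquad W_{ij}\le\E Y_{ij}^2\le\overline V_{ij}.
\]
By Lemma~\ref{lem:pilot}, the row sums of $\overline V$ are at most $2s^2$, the ratio $\max_{i,j}\overline V_{ij}/s^2$ is negligible, and $\|\overline V\|\le(1+o(1))\sigma^2$.

Clipping may remove much of the variance, so $\hat t$ need not be close to $\sigma$. It only has to dominate the noise that remains.

\begin{lemma}\label{lem:level}
With probability $1-O(1/\log n)$,
\begin{equation}\label{eq:window}
\max\{t_0,\|W\|^{1/2}\}\le\hat t\le(1+3\eps)\sigma .
\end{equation}
This remains true if $S$ is replaced by any nonnegative number within $t_0^{2p}/n$ of $S$.
\end{lemma}

\begin{proof}
We have $\E S\le\one^\top\overline V^{\,p}\one/n\le\|\overline V\|^p$. By Markov's inequality, $S\le\|\overline V\|^p\log n$ with probability at least $1-1/\log n$. Since $(\log n)^{1/p}\to1$ and $t_0\le\sigma$, on this event $(S+t_0^{2p}/n)^{1/(2p)}\le(1+o(1))\sigma$. The upper bound follows because $(1+\eps)^2<1+3\eps$.

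For the lower bound we may assume that $\|W\|>t_0^2$. Let $y$ be a nonnegative unit eigenvector of $W$ with eigenvalue $\|W\|$. Then $\|W\|=y^\top Wy\le(s^2/n)(\one^\top y)^2$, so $(\one^\top y)^2\ge n/\kappa^2$. As $p$ is even, $\one^\top W^p\one\ge n\|W\|^p/\kappa^2$. At most $p^2n^p$ sequences $(i_0,\dots,i_p)$ repeat a node, and each contributes at most $(s^2/n)^p$ to $\one^\top W^p\one$. Therefore
\[
\E S\ge\|W\|^p\big(\kappa^{-2}-p^2\kappa^{2p}/n\big)=(1-o(1))\,\|W\|^p/\kappa^2 .
\]
Only pairs of paths that share a node contribute to $\Var S$. Gluing two paths at a shared node gives one of $(p+1)^2$ trees on $2p+1$ vertices. Apply Lemma~\ref{lem:tree} with $X_{ij}=Y_{ij}^2/b^2$ and $q_{ij}=\overline V_{ij}/b^2$, and sum over the root:
\[
\Var S\le n^{-1}(p+1)^2(2p+1)^{2p+1}b^{4p}=n^{-1+o(1)}t_0^{4p}.
\]
By Chebyshev's inequality, $S-t_0^{2p}/n\ge\|W\|^p/(2\kappa^2)$ with probability at least $1-n^{-1+o(1)}$. Since $(2\kappa^2)^{1/p}\to1$, this gives $\hat t\ge\|W\|^{1/2}$.
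\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $\Xi$ have zero diagonal and equal $\E Y-\Delta_0$ off the diagonal. By \eqref{eq:clip}, $|\Xi_{ij}|\le\overline V_{ij}/(4b)$. The bounds on $\overline V$ then give
\[
\|\Xi\|\le\frac{2s^2}{4b}=\frac{t_0}{2\kappa},\qquad \row{\Xi}/s\text{ is negligible},\qquad \|\Xi\|_F\le s+\|\Delta_0\|_F .
\]
Fix a grid point $t$ in the interval \eqref{eq:window}. Apply Theorem~\ref{thm:core} to $Y/t$, whose variance matrix is $W/t^2$, with $\Delta=(\Delta_0+\Xi)/t$. Condition (i) holds by the choice of $t$. By Lemma~\ref{lem:pilot} and Weyl's inequality for singular values,
\[
\|\Delta\|\le2\tau/t_0=\Lambda,\qquad |\lambda_K(\Delta)|\ge1+3\eps,\qquad |\lambda_{K+1}(\Delta)|\le C/\kappa\le1,
\]
which is (ii). Condition (iii) holds because $\row\Delta$ is negligible.

We have $\|\Delta\|_F^2\le CK\Lambda^2$ and $\|W/t^2\|_F\le\kappa^2$. Hence
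\[
\P\big(|T_f(Y/t)-K|>1/4\big)\le CmK^2\Lambda^8\kappa^4e^{-2m},
\]
which is negligible by \eqref{eq:tuning}. The interval \eqref{eq:window} is deterministic under our conditioning, and it contains $O(\log\kappa)$ grid points. A union bound and Lemma~\ref{lem:level} show that $|T_f(Y/\hat t)-K|\le1/4$ with probability $1-O(1/\log n)$. This proves consistency.

We turn to the running time. Let $Y\circ Y$ be the entrywise square of $Y$. Besides \eqref{eq:rep}, we have
\[
S=n^{-1}\E_Z\,\one^\top Z\big((Y\circ Y)Z\big)^p\one .
\]
Replace each of these two expectations by the real part of an average over $n^3$ fresh copies of $Z$, and replace a negative estimate of $S$ by zero. This costs $n^{6+o(1)}$ operations.

By Lemma~\ref{lem:norm}, $\|Y\|/t_0$ is at most polylogarithmic with probability $1-O(1/n)$. Since $\|Y\circ Y\|\le\|Y\|^2$ and $\|Z\|\le2/\eps$, each sample for $S$ then has modulus at most $n^{o(1)}t_0^{2p}$. For the stated $\kappa$ and $m$ we have $D\le(\log n)^{9/10+o(1)}$. So by Lemma~\ref{lem:filter}(c), each sample for $T_f$ has modulus at most $ne^{Cm}(\log n)^{O(D)}=n^{1+o(1)}$. By Chebyshev's inequality, the two Monte Carlo errors are below $t_0^{2p}/n$ and $1/8$ with probability at least $1-n^{-1+o(1)}$. The argument above tolerates both errors.
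\end{proof}

\subsection{Proof of Corollary~\ref{cor:LL}}

By \eqref{eq:LL}, $\sigma^2\ge\one^\top V\one/n\ge c_0d$ and $\sigma\le\|M\|\le d/c_0$. Hence $d\ge c_0^3$. Also $\Var\hat d\le2\,\one^\top V\one/n^2\le2d/(c_0n)$, so $\hat d/d\to1$ in probability. With probability tending to one, $\kappa d/2\le s^2\le8\kappa d$. On this event, for large $n$,
\[
n\max_{i,j}\E A_{ij}^2\le\frac{2n}{c_0}\max_{i,j}M_{ij}\le\frac{2d}{c_0^2}\le s^2\le\frac{8\kappa\sigma^2}{c_0}\le\kappa^2\sigma^2 .
\]
So Assumptions~\ref{ass:main} and~\ref{ass:flat} hold. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For Poisson weights $V=M$. Under $\P_0$ this gives $\lambda_1(M)/\sigma=\|\theta\|_2\ge1$. Under $\P_1$ we have $M=\theta\theta^\top+r\theta'\theta'^\top$ with $\theta'_i=x_i\theta_i$. The cosine of the angle between $\theta$ and $\theta'$ has mean zero and variance at most $\theta_{\max}^2/\|\theta\|_2^2\to0$. Hence the two nonzero eigenvalues are $(1+o_P(1))\|\theta\|_2^2$ and $(1+o_P(1))r\|\theta\|_2^2$, and $\lambda_2(M)/\sigma\to1-\delta$ in probability.

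Let $\mathcal L=d\P_1/d\P_0$, and let $\gamma$ be a standard Gaussian variable. The entrywise product of two independent sign vectors is again a uniform sign vector, so
\[
\E_0\mathcal L^2=\E\exp\Big(r^2\sum_{i\le j}\theta_i\theta_jx_ix_j\Big)
=e^{r^2\|\theta\|_2^2/2}\,\E\exp\Big(r\gamma\sum_i\theta_ix_i\Big)
\le\sqrt e\;\E e^{(1-\delta)^2\gamma^2/2}\le\sqrt{e/\delta}.
\]
If $\P_0(\widetilde K\ne1)<\sqrt\delta/7$, the Cauchy--Schwarz inequality gives $\P_1(\widetilde K=2)\le(\sqrt e/7)^{1/2}<1/2$. \qed

\section{PROOF OF THE FINITE-SAMPLE BOUND}\label{app:core}

We use the notation of Theorem~\ref{thm:core}. The constants $C$ and $c$ do not depend on $C_\star$, which is chosen last.

\subsection{Preliminaries}

Let $Q=|\Delta|^{1/2}$, and write $\Delta=QJQ$ with $J$ symmetric, orthogonal and commuting with $Q$. The matrix $\Delta Z$ has the same characteristic polynomial as
\[
H_Z=JQZQ=\Delta+JQ(Z-I)Q .
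\]
Call $Z$ \emph{good} if $\|Q(Z-I)Q\|\le\rho/2$, with $\rho$ from Lemma~\ref{lem:filter}, and \emph{bad} otherwise.

If $q_i$ denotes column $i$ of $Q$, then $Q(Z-I)Q=\sum_i(z_i-1)q_iq_i^\top$. Since $\|q_i\|_2^2\le\beta$, we have $\sum_i(q_iq_i^\top)^2\preceq\beta\Lambda I$. Lemma~\ref{lem:hoeffding}, applied to the real and imaginary parts, gives
\[
\P_Z(\text{bad})\le4n\exp\big(-c/(\beta\Lambda)\big).
\]
By Lemma~\ref{lem:filter}(c), both $|f|$ and $|f'|$ are at most $\Omega=\exp(Cm\Lambda\log\Lambda)$ on the disc $|w|\le4\Lambda/\eps$. For $C_\star$ large, condition (iii) therefore gives
\begin{equation}\label{eq:bad}
n\,\Omega^2\,\P_Z(\text{bad})\le e^{-2m}.
\end{equation}

We attach a contour $\mathcal C_Z$ to each $Z$. For good $Z$, it consists of the circle $|w|=1+\eps$ and the two closed curves at distance $\rho$ from $\mathcal J$. By (ii), this contour is at distance at least $\rho$ from the spectrum of the symmetric matrix $\Delta$. For bad $Z$, it is the circle $|w|=4\Lambda/\eps$. Note that $\|H_Z\|\le2\Lambda/\eps$ always. In both cases $\mathcal C_Z$ has length at most $C\Lambda$, it encloses $0$ and all eigenvalues of $H_Z$, and
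\begin{equation}\label{eq:res}
|w|\ge1+\eps,\qquad \|(w-H_Z)^{-1}\|\le2/\rho\qquad\text{for }w\in\mathcal C_Z .
\end{equation}
Let $\varphi_Z=\max_{\mathcal C_Z}|f'|$. For good $Z$, Lemma~\ref{lem:filter}(a,b) and Cauchy's estimate give $\varphi_Z\le e^{-m}/\rho$. With \eqref{eq:bad}, we get
\begin{equation}\label{eq:phi}
\E_Z\varphi_Z^2\le Ce^{-2m}.
\end{equation}

Finally, define $G(w)=Q(w-H_Z)^{-1}JQ$. For $|w|>2\Lambda/\eps$,
\begin{equation}\label{eq:G}
G(w)=\sum_{j\ge1}w^{-j}\Delta(Z\Delta)^{j-1}.
\end{equation}
Hence $G^\top=G$ and $wG=\Delta+GZ\Delta$, first for large $w$ and then by analytic continuation. By \eqref{eq:res}, for $w\in\mathcal C_Z$,
\begin{equation}\label{eq:Gbounds}
\row{G(w)}^2\le C\beta\Lambda,\qquad \|G(w)\|_F\le\big(1+\|G(w)\|\,\|Z\|\big)\|\Delta\|_F\le C\Lambda\|\Delta\|_F .
\end{equation}

\subsection{The Mean}

The statistic $T_f$ is multilinear in the entries above the diagonal and does not involve the diagonal. By \eqref{eq:rep},
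\[
\E T_f(Y)=T_f(\Delta)=\E_Z\tr f(H_Z).
\]
Let $Z$ be good. For $0\le u\le1$, every eigenvalue of $\Delta+u(H_Z-\Delta)$ is within $\rho/2$ of the spectrum of $\Delta$. By continuity in $u$, exactly $K$ eigenvalues of $H_Z$ are within $\rho/2$ of $\mathcal J$, and at each of them $|f-1|\le e^{-m}$. The other eigenvalues have modulus at most $1+\eps$, where $|f(w)|\le e^{-m}|w|^2$ by the Schwarz lemma.

The squared moduli of all the eigenvalues sum to at most $\|\Delta Z\|_F^2\le C\|\Delta\|_F^2$, and $K\le\|\Delta\|_F^2$. So $|\tr f(H_Z)-K|\le C\|\Delta\|_F^2e^{-m}$. For bad $Z$ the same difference is at most $2n\Omega$. By \eqref{eq:bad},
\begin{equation}\label{eq:mean}
|\E T_f(Y)-K|\le C(1+\|\Delta\|_F^2)e^{-m}.
\end{equation}

\subsection{The Variance}

An undirected cycle of length $\ell$ occurs $2\ell$ times in $\mathsf C_\ell$. Expand $T_f(Y)$ in the independent centered variables $Y_{ij}-\Delta_{ij}$, $i<j$. Distinct monomials are orthogonal, so
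\begin{equation}\label{eq:var}
\Var T_f(Y)=\sum_{\cF\ne\emptyset}c_{\cF}^2\,W^{\cF},\qquad
c_{\cF}=\sum_{\text{cycles }\gamma\supseteq\cF}2|\gamma|\,f_{|\gamma|}\,\Delta^{\gamma\setminus\cF}.
\end{equation}
Here $\cF$ is a set of edges, and $W^{\cF}$ and $\Delta^{\gamma\setminus\cF}$ denote products of entries over the indicated edges. This identity is the reason that two moments suffice. If $c_{\cF}\ne0$, then $\cF$ is a cycle or a union of node-disjoint paths.

\paragraph{Cycles.}
If $\cF$ is a cycle of length $\ell$, then $c_{\cF}=2\ell f_\ell$. By (i), $\mathsf C_\ell(W)\le\tr W^\ell\le\|W\|_F^2$. Parseval's identity on the unit circle gives $\sum_\ell f_\ell^2\le e^{-2m}$. The cycles therefore contribute
\begin{equation}\label{eq:cycles}
\sum_\ell2\ell f_\ell^2\,\mathsf C_\ell(W)\le2D\|W\|_F^2e^{-2m}.
\end{equation}

\paragraph{Unions of paths.}
Let $\cF$ consist of $k\le D$ disjoint paths with $l$ edges in total, so that it has $l+k$ nodes. Fix one of the paths as the first, and fix its orientation. An \emph{arrangement} $\pi$ is an ordering and an orientation of the other paths. There are $(k-1)!\,2^{k-1}$ arrangements. Given $\pi$, let path $r$ run from $x_r$ to $y_r$, and put $x_{k+1}=x_1$.

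A cycle that contains $\cF$ is described uniquely by an arrangement and by connecting paths from $y_r$ to $x_{r+1}$, of lengths $j_r\ge1$, whose interior nodes are distinct and lie outside $\cF$. Define
\[
\Phi_\pi(Z)=\sum_{j_1,\dots,j_k\ge1}\ell f_\ell\prod_{r=1}^k\big(\Delta(Z\Delta)^{j_r-1}\big)_{y_rx_{r+1}},\qquad \ell=l+j_1+\dots+j_k ,
\]
where $f_\ell=0$ unless $4\le\ell\le D$. Let $\mathcal Z_{\cF}$ be the event that $z_i=0$ at every node of $\cF$. It has probability $(1-\eps)^{l+k}$. Averaging over $Z$ conditionally on this event keeps exactly the connecting paths described above. Hence
\[
c_{\cF}=2\sum_\pi\E_Z[\Phi_\pi\mid\mathcal Z_{\cF}].
\]
We apply the Cauchy--Schwarz inequality and then remove the conditioning:
\begin{equation}\label{eq:cF}
c_{\cF}^2\le4\,(k-1)!\,2^{k-1}(1-\eps)^{-(l+k)}\sum_\pi\E_Z|\Phi_\pi|^2 .
\end{equation}
The law of $Z$ on the right no longer depends on $\cF$. The atom of $z_i$ at zero was introduced to make this step cheap.

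We have $\ell f_\ell=\frac1{2\pi\mathrm i}\oint f'(w)w^{-\ell}\,dw$. Sum the series \eqref{eq:G} on a large circle, and then deform the circle to $\mathcal C_Z$, which encloses all the poles. This gives
\[
\Phi_\pi(Z)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_Z}f'(w)\,w^{-l}\prod_{r=1}^kG(w)_{y_rx_{r+1}}\,dw .
\]
Put $\Gamma_{ij}=|G(w)_{ij}|^2$. By \eqref{eq:res} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Phi}
|\Phi_\pi(Z)|^2\le C\Lambda\,\varphi_Z^2\,(1+\eps)^{-2l}\oint_{\mathcal C_Z}\prod_{r=1}^k\Gamma_{y_rx_{r+1}}\,|dw| .
\end{equation}

It remains to sum over $\cF$ and $\pi$. Let
\[
\nu=\frac1{(1-\eps)(1+\eps)^2}<1,\qquad \mathcal W=\frac1{1-\eps}\sum_{j\ge1}\nu^jW^j .
\]
By (i), $\|\mathcal W\|\le C$. Distinct pairs $(\cF,\pi)$ give distinct ordered $k$-tuples of oriented walks, and all terms are nonnegative. So for fixed $k$, $Z$ and $w\in\mathcal C_Z$,
\begin{align*}
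\sum_{\cF,\pi}(1-\eps)^{-k}\nu^{\,l}\,W^{\cF}\prod_{r=1}^k\Gamma_{y_rx_{r+1}}
&\le\tr(\mathcal W\Gamma)^k=\sum_{i,j}\Gamma_{ij}\big((\mathcal W\Gamma)^{k-1}\mathcal W\big)_{ji}\\
&\le\|G(w)\|_F^2\,\|\mathcal W\|^k\,\|\Gamma\|^{k-1}.
\end{align*}
The matrix $\Gamma$ is symmetric and nonnegative, so $\|\Gamma\|$ is at most its largest row sum. By \eqref{eq:Gbounds}, this is at most $C\beta\Lambda$. We now combine the last display with \eqref{eq:phi}, \eqref{eq:Gbounds}, \eqref{eq:cF} and \eqref{eq:Phi}. The unions of paths contribute to \eqref{eq:var} at most
\begin{equation}\label{eq:paths}
C\Lambda^4\|\Delta\|_F^2\,e^{-2m}\sum_{k=1}^D(k-1)!\,(C\beta\Lambda)^{k-1}\le2C\Lambda^4\|\Delta\|_F^2\,e^{-2m}.
\end{equation}
The last step uses $(k-1)!\le D^{k-1}$ and $CD\beta\Lambda\le1/2$, which follows from (iii) for $C_\star$ large.

Adding \eqref{eq:cycles}, \eqref{eq:paths} and the square of \eqref{eq:mean}, and using $D\le Cm\Lambda$, proves Theorem~\ref{thm:core}. \qed

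\end{document}
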